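# Minimax-Optimal Causal Inference from Differentially Private Workloads via Debiased Maximum-Entropy Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal workload records a count and an outcome total for each treatment arm in each of $p$ covariate cells. Asiaee and Aryan (2026) release it with Gaussian noise and bound the error of the resulting synthetic average treatment effect (ATE) by a Lipschitz argument. We determine the optimal error. With $n$ records, overlap $\eta$, noise $\sigma$ per moment and $2^\ell$ weighted effects, it is
$$
\min\Big\{1,\ \sqrt{\frac{\ell}{n\eta}}+\frac{p}{n\eta L}+\frac{p\sigma}{\eta L^{3/2}}\Big\},\qquad L=\log\frac{ep}{\ell},
$$
up to universal constants. A maximum-entropy synthetic distribution attains it, with no minimum cell mass and no calibration gap. At a fixed privacy budget, the ATE is recovered consistently exactly when $p=o(n\log n)$, whereas the earlier bound needs $p=o(\sqrt n)$. We also determine the optimal error over all private releases made before the effects are chosen. Its privacy term is $\sqrt{p\ell}/(n\eta\varepsilon)$.

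## 1 Introduction

A data holder who publishes differentially private (DP) synthetic records spends the privacy budget once and lets analysts ask their questions later. For causal questions, Asiaee and Aryan (2026) measure treatment-arm masses and outcome moments with Gaussian noise of standard deviation $\sigma$. They then fit a maximum-entropy distribution to the noisy answers. Their main result, their Theorem 3, bounds the ATE error by
$$
O_p\big(L_{\rm est}n^{-1/2}\big)+O_p\big(L_{\rm est}\sigma\sqrt{\log p}\big)+\mathrm{Approx}+O_p\big(n_{\rm syn}^{-1/2}\big)+\mathrm{CalGap}. \tag{1}
$$
Here $L_{\rm est}$ is an $\ell_\infty$-Lipschitz constant of the estimator, Approx is the bias of the feature map, $n_{\rm syn}$ is the number of synthetic rows, and CalGap measures the mismatch between fitted and noisy moments. They leave open how large the error must be as a function of overlap, dimension and privacy. We study the following question.

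> *How accurately can causal effects be recovered from a private workload, and which synthetic distribution achieves that accuracy?*

**Key idea: debias before calibrating.** Adjusting for a cell requires dividing by a noisy count. We replace the reciprocal by a function $h$ built from a Laguerre function of degree $K$. This makes the bias per cell of order $(K^{-1}+n\sigma K^{-3/2})/(n\eta)$, at the price of a variance exponential in $K$. Summing over many cells permits $K$ of order $\log p$. We calibrate the synthetic distribution to these debiased sums.

**Why not improve the Lipschitz constant?** For $p$ cells, Asiaee and Aryan verify the Lipschitz condition under a minimum cell mass, with a constant of order at least $p/\eta^2$. No constant below $p/\eta$ is possible: when all propensities equal $\eta$, adding $x$ to every treated outcome moment moves the ATE by $px/\eta$. The table compares the results for the ATE, giving (1) the benefit of $L_{\rm est}=p/\eta$.

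| Result | Sampling terms | Privacy term | Matching lower bound |
|---|---|---|---|
| Bound (1) | $\frac{p}{\eta\sqrt n}$ | $\frac{p\sigma\sqrt{\log p}}{\eta}$, plus CalGap | none |
| Theorem 1, same release | $\frac1{\sqrt{n\eta}}+\frac{p}{n\eta\log(ep)}$ | $\frac{p\sigma}{\eta\log^{3/2}(ep)}$ | Theorem 2 |
| Theorem 3(a), new release | $\frac1{\sqrt{n\eta}}+\frac{p}{n\eta\log(e+p\varepsilon^2)}$ | $\frac{\sqrt p}{n\eta\varepsilon}$ | Theorem 3(b) |

**Our contributions.**

1. From the same Gaussian release, we construct synthetic data with a finite-sample error bound that holds for many effects simultaneously (Theorem 1).
2. We prove that no use of this release does better, for every $n,p,\ell,\sigma$ and $\eta\le1/3$ (Theorem 2).
3. We determine the optimal error over all DP releases that are made without knowing the effects of interest (Theorem 3).

Appendix B contains the proofs.

## 2 Related Work

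**Private synthetic data and treatment effects.** The closest work is Asiaee and Aryan (2026), whose reconstruction step follows McKenna et al. (2019). Lebeda et al. (2025) and Stewardson et al. (2026) release a single private ATE estimate. The latter add noise to a stratified table and discard small strata. Our releases must also serve effects that are specified afterwards.

**Discrete confounders without privacy.** For fixed overlap, Zeng et al. (2024) prove a lower bound of order $n^{-1/2}+p/(n\log n)$ on the root mean squared error. Tan and Syrgkanis (2026) attain it by polynomial approximation in light cells. The case $\sigma=0$, $\ell=1$, $\eta$ fixed of our rate is therefore theirs. We add the privacy noise and the sharp dependence on $\eta$ and $\ell$. Our second prior follows the idea of Zeng et al. of matching moments along a line near the boundary of the overlap region.

**Nonsmooth functionals.** Polynomial debiasing and moment matching go back to Lepski et al. (1999) and Cai and Low (2011) for Gaussian means, and to Jiao et al. (2015) and Wu and Yang (2016) for counts. Our problem has both kinds of noise, and the release does not allow sample splitting. Acharya et al. (2018) privatize such estimators by trading degree against sensitivity, an idea we use in Theorem 3(a).

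**Debiasing noisy statistics.** Calmon et al. (2025) and Hillebrand et al. (2026) debias functions of Laplace-noised statistics. An unbiased estimator of the reciprocal of a positive normal mean exists but has infinite variance (Andrews and Armstrong, 2017). Our $h$ is a finite-variance relative of it.

## 3 Problem Setup

The data are i.i.d. records $W_i=(X_i,T_i,Y_i)$, $i\le n$, with $T\in\{0,1\}$, $Y=Y(T)$ and $|Y(t)|\le1$.

**Assumption 1 (Unconfoundedness and overlap).** $(Y(0),Y(1))\perp T\mid X$, and $\pi(X)=\Pr(T=1\mid X)\in[\eta,1-\eta]$ for a known $\eta\in(0,1/3]$.

The features are the indicators of a public partition into $p$ nonempty cells; Appendix A explains this choice. Let $J$ be the cell of $X$, and put
$$
a_{tj}=\Pr(J=j,T=t),\qquad s_j=a_{0j}+a_{1j},\qquad \mu_{tj}=\mathbb E[Y\mid J=j,T=t].
$$
Cells may have mass zero, in which case we set $\mu_{tj}=0$. For weights $w\in[-1,1]^p$ define
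$$
\tau_w=\mathbb E[w_J\{Y(1)-Y(0)\}],\qquad \theta_w=\sum_jw_js_j(\mu_{1j}-\mu_{0j}).
$$
The choice $w\equiv1$ gives the ATE. The analyst specifies a nonrandom family $\mathcal W$ of at most $2^\ell$ weight vectors, for an integer $1\le\ell\le p$. The approximation error is $\mathrm{Approx}=\max_{w\in\mathcal W}|\tau_w-\theta_w|$. It vanishes when adjusting for $J$ removes the confounding.

We write $\lesssim$ for inequality up to a universal constant.

## 4 Debiased Workloads and Maximum-Entropy Calibration

### 4.1 The Gaussian Release

Let $N_{tj}$ be the number of records in arm $t$ and cell $j$, and let $S_{tj}$ be the sum of their outcomes. On the count scale, the release of Asiaee and Aryan is
$$
\tilde N_{tj}=N_{tj}+vZ_{tj},\qquad \tilde S_{tj}=S_{tj}+vZ'_{tj},\qquad v=n\sigma,
$$
with independent standard normal $Z_{tj},Z'_{tj}$. For $(\varepsilon,\delta)$-DP under replacement of one record, they take $v=4\sqrt{\log(1.25/\delta)}/\varepsilon$. Our results allow any $v\ge0$.

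### 4.2 A Debiased Reciprocal

Fix an integer $K\ge1$ and put $\beta=2\max\{1,v/\sqrt K\}$. For complex $z$ with $|z|=1/3$ define
$$
u=\frac{1+z}{2\beta(1-z)},\qquad \xi=-\log(1-u),\qquad g=\binom{K+2}{2}^{-1}(1-z)^{-3}z^{-K}.
$$
With $\langle\cdot\rangle$ denoting the uniform average over this circle, let
$$
h(x)=\Big\langle g\,\xi\int_0^1\exp\big(-r\xi x-\tfrac12r^2\xi^2v^2\big)\,dr\Big\rangle. \tag{2}
$$
The function $h$ is real, by symmetry under $z\mapsto\bar z$. We estimate $ns_j\mu_{tj}$ by
$$
\hat G_{tj}=\tilde S_{tj}+\tilde N_{1-t,j}\,\tilde S_{tj}\,h(\tilde N_{tj}).
$$
The *direct estimate* of $\theta_w$ is $n^{-1}\sum_jw_j(\hat G_{1j}-\hat G_{0j})$.

### 4.3 Maximum-Entropy Reconstruction

Let $\mathcal P$ be the polytope of laws $Q$ of $(J,T,Y(0),Y(1))$ with outcomes in $\{\pm1\}$ and $Q(J=j,T=t)\ge\eta\,Q(J=j)$ for all $t,j$. Define
$$
d(Q)=\max_{w\in\mathcal W,\,t}\ \max\Big\{\Big|\mathbb E_Q[w_JY(t)]-\frac1n\sum_jw_j\hat G_{tj}\Big|,\ \Big|\mathbb E_Q[w_J\mathbf 1\{T=t\}]-\frac1n\sum_jw_j\tilde N_{tj}\Big|\Big\}.
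$$
Let $P^{\rm syn}$ have maximum entropy among the minimizers of $d$ on $\mathcal P$. Finding it takes a linear program and a concave maximization, each in $O(p)$ variables.

Draw $n_{\rm syn}$ rows $(J,T,Y(T))$ from $P^{\rm syn}$. Let $\hat\tau_w^{\rm syn}$ be the ordinary stratified estimate of $\theta_w$ from these rows, with empty sample means set to zero.

### 4.4 Measuring After Debiasing

The data holder can instead debias before adding noise. Take $v=0$ in (2) and compute
$$
G^\circ_{tj}=S_{tj}+\min\{N_{1-t,j},\ 3^K(N_{tj}+1)/\eta\}\,S_{tj}\,h(N_{tj}).
$$
Release the $4p$ numbers $G^\circ_{tj},N_{tj}$ with independent Laplace noise of scale $C\,9^K/(\eta\varepsilon)$, for a universal constant $C$. The noisy values replace $\hat G_{tj},\tilde N_{tj}$ in Section 4.3.

## 5 Theory: Sharp Error Bounds and Tradeoffs

Throughout, $L=\log(ep/\ell)$ and
$$
R=\underbrace{\sqrt{\frac{\ell}{n\eta}}}_{\text{sampling}}+\underbrace{\frac{p}{n\eta L}}_{\text{sparse cells}}+\underbrace{\frac{p\sigma}{\eta L^{3/2}}}_{\text{privacy}}.
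$$

### 5.1 Accuracy of the Direct Estimate

The oracle augmented inverse-propensity (AIPW) score for arm $t$ is
$$
\Gamma_t(W)=\mu_{tJ}+\mathbf 1\{T=t\}(Y-\mu_{tJ})\,s_J/a_{tJ}.
$$

**Proposition 1 (Tracking the oracle score).** Under Assumption 1, for every $K\ge1$ and each $t$,
$$
\mathbb E\max_{w\in\mathcal W}\Big|\sum_jw_j\hat G_{tj}-\sum_iw_{J_i}\Gamma_t(W_i)\Big|\lesssim\frac\beta\eta\Big(\frac pK+K5^K\sqrt{p\ell}\Big).
$$

### 5.2 Error Decomposition for Synthetic Data

**Theorem 1 (Synthetic-data error).** Let Assumption 1 hold and take $K=\lceil L/4\rceil$. Then $P^{\rm syn}$ satisfies Assumption 1 with $X=J$, and for a universal constant $C$,
$$
\mathbb E\max_{w\in\mathcal W}|\hat\tau^{\rm syn}_w-\tau_w|\le\mathrm{Approx}+CR+C\Big(\sqrt{\frac{\ell}{\eta n_{\rm syn}}}+\frac{p}{\eta n_{\rm syn}}\Big).
$$

Synthetic rows cost no privacy, and $n_{\rm syn}\ge nL$ absorbs the last term into $CR$.

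*Remark 1 (Subgroup averages).* The proof also bounds the error in the masses $\mathbb E[w_J]$ by $CR$. So if $w\in\mathcal W$ indicates a subgroup of mass $s$, the subgroup's average effect under $P^{\rm syn}$ has expected error $\lesssim(R+\mathrm{Approx})/s$.

### 5.3 A Matching Lower Bound

**Theorem 2 (Optimality for the Gaussian release).** For all $n,p,\ell,\eta,\sigma$ as above, there is a family $\mathcal W$ of $2^\ell$ subgroup indicators such that every estimator computed from the Gaussian release satisfies
$$
\sup_P\ \mathbb E\max_{w\in\mathcal W}|\hat\tau_w-\tau_w|\gtrsim\min\{1,R\}.
$$
The supremum is over laws satisfying Assumption 1 with $\mathrm{Approx}=0$. For $\ell=1$ the only nonzero target is the ATE. With $\sigma=0$ in $R$, the bound holds even for estimators that see the confidential records.

The error in Theorem 1 never exceeds 4. Hence the minimax error, for the hardest family of size $2^\ell$, has order $\min\{1,R\}$.

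**Corollary 1 (Design rule).** Fix $\eta$ and $\varepsilon$, let $\delta=n^{-2}$ as in Asiaee and Aryan's experiments, and suppose $\mathrm{Approx}=0$. The minimax ATE error from the Gaussian release has order
$$
\min\{1,\ n^{-1/2}+p/(n\log(ep))\},
$$
the same as from the confidential data. It tends to zero iff $p=o(n\log n)$, and it is $O(n^{-1/2})$ iff $p=O(\sqrt n\log n)$. If $p=o(\sqrt n\log n)$, the direct estimate differs from the oracle AIPW estimator by $o(n^{-1/2})$ in mean absolute value.

By comparison, (1) tends to zero only if $p=o(\sqrt n)$, and it is $O(n^{-1/2})$ only for bounded $p$.

### 5.4 The Best Reusable Release

Call a mechanism *reusable* if it does not take $\mathcal W$ as input. It may depend on $n,p,\ell,\eta$ and the privacy parameters. For $0<\varepsilon\le1$ put $L_\varepsilon=\log(e+p\varepsilon^2/\ell)$ and
$$
R_\varepsilon=\sqrt{\frac{\ell}{n\eta}}+\frac{p}{n\eta L_\varepsilon}+\frac{\sqrt{p\ell}}{n\eta\varepsilon}.
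$$

**Theorem 3 (Optimality over reusable mechanisms).**

(a) With $K=\lceil L_\varepsilon/8\rceil$, the release of Section 4.4 is $\varepsilon$-DP, and the conclusions of Theorem 1 hold with $R_\varepsilon$ in place of $R$.

(b) For every reusable $(\varepsilon,\delta)$-DP mechanism with $\delta\le\varepsilon/\sqrt p$, and every estimator that uses its output and $\mathcal W$,
$$
\sup_{|\mathcal W|\le2^\ell}\ \sup_P\ \mathbb E\max_{w\in\mathcal W}|\hat\tau_w-\tau_w|\gtrsim\min\{1,R_\varepsilon\},
$$
where $P$ ranges over the laws of Theorem 2.

*Remark 2 (When to change the release).* In the setting of Corollary 1 the Gaussian release is already optimal. At strict budgets it is not. For $\ell=1$ and $\varepsilon=p^{-1/2}$, its privacy term is $p^{3/2}/(n\eta)$ up to logarithms, against $p/(n\eta)$ in Theorem 3.

## 6 Conclusion

Debiasing the cell ratios before calibration gives synthetic data with minimax-optimal causal error. Debiasing before measurement gives an optimal reusable release.

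The results have three limitations. They concern partition features and do not address the Gram-augmented ridge estimator of Asiaee and Aryan. The guarantee for $P^{\rm syn}$ covers the family $\mathcal W$, although recalibrating to another family costs no privacy. We have not optimized constants or run experiments.

## Appendix A: Feature Encodings

For a general feature map $\phi$, the base workload of Asiaee and Aryan measures $\mathbb E[\mathbf 1\{T=t\}\phi(X)]$ and $\mathbb E[\mathbf 1\{T=t\}Y\phi(X)]$. If the distinct values of $\phi$ are linearly independent, then $\phi$ is an injective linear image of cell indicators.

Otherwise some distinct values satisfy $\sum_ic_i\phi_i=0$ with $c\ne0$. This happens for concatenated one-hot codes. Put equal mass on these values and choose propensities with $\sum_ic_i/\pi_i\neq0$. Let $Y(0)=0$, and let $Y(1)=\pm\kappa c_i/\pi_i$ at the $i$th value, for small $\kappa>0$. The two laws have the same population workload and opposite nonzero ATEs. Thus, without further modelling assumptions, partitions are essentially the only features for which this workload identifies the adjusted effect.

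## Appendix B: Proofs

### B.1 Three Elementary Lemmas

**Lemma 1 (Nemirovski's inequality; see Dümbgen et al., 2010).** Independent centered random vectors $V_i$ of dimension at most $2^\ell$ satisfy
$$
\mathbb E\Big\|\sum_iV_i\Big\|_\infty\le4\sqrt\ell\,\Big(\sum_i\mathbb E\|V_i\|_\infty^2\Big)^{1/2}.
$$

*Proof.* Inserting random signs costs a factor 2. Given the $V_i$, each coordinate is sub-Gaussian with variance proxy $\sum_i\|V_i\|_\infty^2$. Apply the sub-Gaussian maximal inequality and then Jensen's inequality. ∎

**Lemma 2 (Poisson comparison; see Dümbgen and Wellner, 2020).** For $0\le x<1$, the mass function of $\mathrm{Bin}(n,x)$ is at most $(1-x)^{-1}$ times that of $\mathrm{Poi}(nx)$.

*Proof.* Let $f(y)=\log\frac{1-y}{1-x}$. The log ratio at $k\le n$ is $n\log(1-x)+nx+\sum_{i<k}f(i/n)$. Since $f$ decreases and $f(x)=0$, the sum is at most $f(0)+n\int_0^xf=-(n+1)\log(1-x)-nx$. ∎

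For a fixed arm $t$ and a cell $j$ of positive mass, abbreviate
$$
N=N_{tj},\quad S=S_{tj},\quad U=N_{1-t,j},\quad M=N+U,\quad \mu=\mu_{tj},\quad \pi=a_{tj}/s_j\ge\eta.
$$
Put $\bar Y=S/N$ if $N>0$, and $\bar Y=\mu$ otherwise. Cells of mass zero have $N=U=S=0$, and we set $\pi=1/2$ for them.

**Lemma 3 (Count ratios).** Whether the sample size is fixed or Poisson,
$$
\mathbb E\frac{U^2}{(N+1)^2}\le\frac2{\eta^2},\qquad \mathbb E\frac{(M-N/\pi)^2}{N+1}\le\frac2{\eta^2}.
$$

*Proof.* Condition on $M$, so that $N\sim\mathrm{Bin}(M,\pi)$, and put $\lambda=M\pi$. The case $M=0$ is trivial. Shifting the index in the binomial sum gives $\mathbb E\frac1{N+1}\le1/\lambda$ and $\mathbb E\frac1{(N+1)(N+2)}\le1/\lambda^2$. The first claim follows from $U\le M$. For the second, expand $\{(N+1)-(\lambda+1)\}^2$ to get
$$
\mathbb E\frac{(N-\lambda)^2}{N+1}=(\lambda+1)\Big\{(\lambda+1)\,\mathbb E\frac1{N+1}-1\Big\}\le(\lambda+1)\min\{\lambda,1/\lambda\}\le2.\qquad∎
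$$

### B.2 Properties of the Debiased Reciprocal

For integers $k\ge0$ define the real number $\rho(k)=\langle g\,e^{-k\xi}\rangle$.

**Lemma 4.** Let $Z$ be standard normal.

(a) $\rho(0)=1$, $\;|\rho(k)|\le2\cdot3^Ke^{-k/(4\beta)}$, and $k\,\mathbb Eh(k+vZ)=1-\rho(k)$.

(b) $\mathbb Eh(k+vZ)^2\lesssim25^K/(k+\beta)^2$ and $\mathrm{Var}\,h(k+vZ)\lesssim25^Kv^2/(k+\beta)^4$.

(c) If $N\sim\mathrm{Poi}(\lambda)$, then $\lambda|\mathbb E\rho(N)|\le4\beta/K$.

*Proof.* The point $u$ lies on the circle with diameter $[1/(4\beta),1/\beta]$. Hence $|u|\le1/\beta\le1/2$ and $|1-u|\le1-1/(4\beta)$. It follows that
$$
\operatorname{Re}\xi\ge\frac1{4\beta},\qquad|\xi|\le\frac2\beta,\qquad|\xi|^2v^2\le K.
$$
Also $|g|\le2\cdot3^K$.

(a) We have $\langle g\rangle=1$, because the coefficient of $z^K$ in $(1-z)^{-3}$ is $\binom{K+2}2$. The bound on $\rho$ follows from the bounds on $g$ and $\operatorname{Re}\xi$. The variable $E_r=\exp(-r\xi vZ-r^2\xi^2v^2/2)$ has mean 1. So $\mathbb Eh(k+vZ)=\langle g\xi\int_0^1e^{-r\xi k}dr\rangle$, which gives the last identity.

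(b) We have $\mathbb E|E_r|^2=e^{r^2|\xi|^2v^2}\le e^K$, and hence $\mathbb E|E_r-1|^2\le r^2|\xi|^2v^2e^K$. By Minkowski's inequality and $3\sqrt e<5$,
$$
\|h(k+vZ)\|_2\lesssim\frac{5^K}\beta\int_0^1e^{-rk/(4\beta)}dr,\qquad \mathrm{sd}\,h(k+vZ)\lesssim\frac{5^Kv}{\beta^2}\int_0^1re^{-rk/(4\beta)}dr.
$$
The integrals are $\lesssim\beta/(k+\beta)$ and $\lesssim\beta^2/(k+\beta)^2$, respectively.

(c) The Laguerre polynomials have generating function
$$
\sum_k\mathcal L^{(a)}_k(x)z^k=(1-z)^{-a-1}e^{-xz/(1-z)},
$$
and $|\mathcal L^{(0)}_k(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, (5.1.9) and (7.21.3)). Differentiating the case $a=0$ in $z$ gives
$$
x\mathcal L^{(2)}_K(x)=\sum_{k\le K}\mathcal L^{(0)}_k(x)-(K+1)\mathcal L^{(0)}_{K+1}(x).
$$
Thus $xe^{-x/2}|\mathcal L_K^{(2)}(x)|\le2(K+1)$. Now put $x=\lambda/\beta$. Since $\mathbb E(1-u)^N=e^{-\lambda u}$ and $\beta u=\frac12+\frac z{1-z}$, Cauchy's formula gives
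$$
\mathbb E\rho(N)=\langle ge^{-\lambda u}\rangle=e^{-x/2}\mathcal L_K^{(2)}(x)\Big/\binom{K+2}2.
$$
Therefore $\lambda|\mathbb E\rho(N)|\le4\beta/(K+2)$. ∎

### B.3 Proof of Proposition 1: Tracking the Oracle Score

Fix $t$. By Lemma 4(a), the conditional mean of $\hat G=\hat G_{tj}$ given the data is $G=M\bar Y-U\bar Y\rho(N)$. This also holds for $N=0$, when both sides vanish. The scores in cell $j$ sum to $M\mu+N(\bar Y-\mu)/\pi$. Hence
$$
\hat G-\sum_{i:J_i=j}\Gamma_t(W_i)=(\hat G-G)+(M-N/\pi)(\bar Y-\mu)-U\bar Y\rho(N). \tag{3}
$$
For each term we bound the expected maximum over $w$ of its weighted sum over cells.

*Privacy noise.* Given the data, the terms $\hat G-G$ are centered and independent across cells. The three factors of $\tilde U\tilde Sh(\tilde N)$ are independent, so its conditional variance is
$$
U^2S^2\,\mathrm{Var}\,h(\tilde N)+v^2(U^2+S^2+v^2)\,\mathbb Eh(\tilde N)^2\lesssim25^Kv^2\Big\{\frac{U^2}{(N+1)^2}+K\Big\}.
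$$
Here we used Lemma 4(b), $|S|\le N$ and $v^2\le\beta^2K$. By Lemma 3, $\mathbb E(\hat G-G)^2\lesssim25^KK^2\beta^2/\eta^2$. Lemma 1, applied conditionally, bounds the contribution by a multiple of $K5^K\beta\sqrt{p\ell}/\eta$.

*Estimated propensities.* Given all $(J_i,T_i)$, the second terms are centered and independent across cells. Their variances are at most $2(M-N/\pi)^2/(N+1)$. By Lemmas 1 and 3 they contribute $\lesssim\sqrt{p\ell}/\eta$.

*Sparse cells.* Put $V_j=U\bar Y\rho(N)$. Lemma 4(a) gives $|\rho(N)|\lesssim3^K\beta/(N+1)$. So $\mathbb EV_j^2\lesssim9^K\beta^2/\eta^2$ under either sampling scheme of Lemma 3.

Suppose first that the sample size is $\mathrm{Poi}(n)$. Then the cells are independent, $U$ is independent of $(N,S)$, and $\mathbb E[\bar Y\mid N]=\mu$. Since $a_{1-t,j}\le a_{tj}/\eta$, Lemma 4(c) gives
$$
|\mathbb EV_j|=na_{1-t,j}\,|\mu|\,|\mathbb E\rho(N)|\le\frac{4\beta}{\eta K}.
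$$
By Lemma 1, any set $I$ of cells satisfies
$$
\mathbb E\max_w\Big|\sum_{j\in I}w_jV_j\Big|\lesssim\frac\beta\eta\Big(\frac pK+3^K\sqrt{p\ell}\Big). \tag{4}
$$

Now let the sample size be fixed. Let $j^*$ be the first index at which $\sum_{j\le j^*}s_j$ exceeds $1/2$. The cells before $j^*$ have total mass at most $1/2$, and so do the cells after it. The number of records in such a set is binomial instead of Poisson, and given this number the records have the same law in both schemes. By Lemma 2, (4) holds for both sets at the cost of a factor 2. The remaining cell contributes $\mathbb E|V_{j^*}|\lesssim3^K\beta/\eta$.

Adding the three contributions proves the proposition. ∎

### B.4 Proof of Theorem 1: Synthetic-Data Error

*The targets.* Since $\mathbb E\Gamma_t^2\le1+1/\eta$, Lemma 1 gives
$$
\mathbb E\max_w\Big|\frac1n\sum_iw_{J_i}\Gamma_t(W_i)-\sum_jw_js_j\mu_{tj}\Big|\lesssim\sqrt{\frac\ell{n\eta}}. \tag{5}
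$$
For $K=\lceil L/4\rceil$ we have $K^25^K\lesssim e^{2K}\lesssim\sqrt{p/\ell}$ and $\beta/K\lesssim1/L+v/L^{3/2}$. So Proposition 1, divided by $n$, has right side
$$
\lesssim\frac p{n\eta L}+\frac{p\sigma}{\eta L^{3/2}}. \tag{6}
$$
By Lemma 1, the mass targets $n^{-1}\sum_jw_j\tilde N_{tj}$ have expected maximal error $\lesssim\sqrt{\ell/n}+\sigma\sqrt{p\ell}$. This is $\lesssim R$, because $\sqrt{p\ell}\lesssim p/L^{3/2}$.

*Calibration.* Choose $Q^*\in\mathcal P$ with masses $a_{tj}$ and $\mathbb E_{Q^*}[Y(t)\mid J=j]=\mu_{tj}$. We have just shown that $\mathbb E\,d(Q^*)\lesssim R$. Since $d(P^{\rm syn})\le d(Q^*)$, each expectation appearing in $d$ differs under the two laws by at most $2d(Q^*)$.

The function $d$ and the overlap constraints involve only the marginals of $(J,T)$, $(J,Y(0))$ and $(J,Y(1))$. Given these marginals, entropy is uniquely maximized when $T,Y(0),Y(1)$ are independent given $J$. Hence $P^{\rm syn}$ satisfies Assumption 1. Its effects $\theta^{\rm syn}_w=\mathbb E_{P^{\rm syn}}[w_J\{Y(1)-Y(0)\}]$ obey $\max_w|\theta_w^{\rm syn}-\theta_w|\le4d(Q^*)$.

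*Synthetic sampling.* Condition on $P^{\rm syn}$ and apply the notation of B.1 to the synthetic rows. The stratified estimate uses the cell totals $M\bar Y-U\bar Y\mathbf 1\{N=0\}$. So (3) holds without its first term and with $\rho(N)$ replaced by $\mathbf 1\{N=0\}$. Lemma 3 gives $\mathbb E[U\mathbf 1\{N=0\}]\le\sqrt2/\eta$. With the bound on the second term of (3), and with (5), we obtain
$$
\mathbb E\max_w|\hat\tau_w^{\rm syn}-\theta_w^{\rm syn}|\lesssim\sqrt{\frac{\ell}{\eta n_{\rm syn}}}+\frac{\sqrt{p\ell}+p}{\eta n_{\rm syn}}.
$$
The triangle inequality and $\ell\le p$ complete the proof. ∎

### B.5 Two Priors for the Lower Bounds

Partition the cells into blocks $B_1,\dots,B_\ell$, each of size at least $\lfloor p/\ell\rfloor$. For $\zeta\in\{\pm1\}^p$, let $\mathcal W_\zeta$ contain the $2^\ell$ vectors that equal $\zeta$ on a union of blocks and vanish elsewhere. Let $\theta^{(b)}$ be the effect for block $B_b$ alone.

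Given estimates $\hat\tau_w$, choose numbers $\vartheta_b$ whose sums over unions of blocks are closest to the $\hat\tau_w$ in maximum norm. These sums have error at most twice $\max_w|\hat\tau_w-\theta_w|$. Separating positive from negative errors gives
$$
\sum_b|\vartheta_b-\theta^{(b)}|\le4\max_{w\in\mathcal W_\zeta}|\hat\tau_w-\theta_w|. \tag{7}
$$

Draw independent uniform signs $\omega_b$, and set $y_j=\omega_b\zeta_j$ for $j\in B_b$. In both priors $X$ takes one value per cell, so $\mathrm{Approx}=0$. In both, $Y(0)=0$. Let $\mathrm{TV}_b$ be the total variation distance between the laws, given $\omega_b=1$ and given $\omega_b=-1$, of everything the estimator sees.

**Prior I.** Use $m'=\lfloor p/\ell\rfloor$ cells per block, each with mass $1/(\ell m')$ and propensity $\eta$. Let $Y(1)\in\{\pm1\}$ have mean $\kappa y_j$, where $\kappa\le1/2$. Then $\theta^{(b)}=\kappa\omega_b/\ell$. If every $\mathrm{TV}_b\le1/2$, the sign of $\vartheta_b$ differs from $\omega_b$ with probability at least $1/4$. By (7), the risk is then at least $\kappa/16$.

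The second prior needs a signed measure.

**Lemma 5.** Let $K\ge1$ and $x_0=1/(16K^2)$. There is a signed measure $\gamma$ on $[x_0,1]$ with $\int x\,d|\gamma|\le9x_0$ and $\int f\,d\gamma=f(0)$ for all polynomials $f$ of degree at most $K$. In particular, its total variation satisfies $1\le\|\gamma\|\le9$.

*Proof.* Suppose $|f(x)|\le x$ on $[x_0,1]$. Write $f(x)/x=f(0)/x+q(x)$ and $A=|f(0)|/x_0$. The polynomial $q$ is bounded by $1+A$ on $[x_0,1]$. Markov's inequality for polynomials gives $|q'|\le2K^2(1+A)/(1-x_0)\le4K^2(1+A)$ there. Comparing $f(x)/x$ at $x_0$ and $2x_0$ gives $A/2\le2+(1+A)/4$, so $A\le9$.

Thus the functional $f(x)/x\mapsto f(0)$ has norm at most $9x_0$ on a subspace of $C[x_0,1]$. By Hahn–Banach and Riesz, it is represented by a measure of total variation at most $9x_0$. Divide that measure by $x$. ∎

**Prior II.** Call $m=\lfloor p/(2\ell)\rfloor\ge1$ cells in each block *active*. Given $K$ and $v$, put
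$$
\Lambda=\frac1{50}\min\Big\{K+v\sqrt K,\ \frac{n\eta K^2}p\Big\},\qquad\Delta=\frac{\Lambda x_0}{6n\eta}=\frac{\Lambda}{96n\eta K^2}.
$$
For each active cell, independently draw $x_j\sim|\gamma|/\|\gamma\|$, and let $\chi_j=\pm1$ be the sign of $\gamma$ at $x_j$. Set
$$
a_{1j}=\frac{\Lambda x_j}{2n},\qquad a_{0j}=a_{1j}+\Delta,\qquad Y(1)=y_j\chi_j.
$$
Then $s_j=\Delta(1+6\eta x_j/x_0)$. The propensity lies between $3\eta/(1+6\eta)\ge\eta$ and $1/2$. Lemma 5 gives
$$
\mathbb E[\chi_js_j]\ge\Delta/9,\qquad \mathbb Es_j\le19\Delta,\qquad s_j\le33K^2\Delta. \tag{8}
$$

One further cell, the *reservoir*, has zero outcomes and brings the mass of each arm to $1/2$. Let $\mathcal E$ be the event that the active mass is at most $1/20$. On $\mathcal E$ the law satisfies Assumption 1. Since $p\Delta\le1/4800$, Markov's inequality gives $\Pr(\mathcal E^c)\le0.1$.

On $\mathcal E$ the treatments are fair coins. Given the arm sizes $n_0,n_1$, the active counts in arm $t$ are multinomial with probabilities $2a_{tj}$. In the *Poisson experiment* we keep the law of $(n_0,n_1)$ but draw these counts as independent $\mathrm{Poi}(2n_ta_{tj})$ variables. The observation is generated from the counts as in the true experiment, by a rule that may be extended arbitrarily to totals exceeding $n_t$. The Poisson experiment is defined off $\mathcal E$ as well.

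**Lemma 6.** For each constant $C_0$ there is a constant $m_0$ with the following property. Suppose $m\ge m_0$, $K\le C_0\log(em)$, and every $\mathrm{TV}_b\le0.1$ in the Poisson experiment. Then the worst-case risk in the true experiment is
$$
\gtrsim\min\Big\{1,\ \frac p{n\eta K}+\frac{pv}{n\eta K^{3/2}}\Big\}.
$$

*Proof.* In the Poisson experiment, $\operatorname{sign}\vartheta_b=\omega_b$ has probability at most $0.55$. On $\mathcal E$, the active probabilities in each arm sum to at most $1/10$. Applying Lemma 2 to each arm, the true probability of $\mathcal E\cap\{\operatorname{sign}\vartheta_b=\omega_b\}$ is at most $0.55(10/9)^2<0.68$.

Next, $\omega_b\theta^{(b)}$ is the sum of $\chi_js_j$ over the active cells of $B_b$. By (8) and Chebyshev's inequality, it falls below $m\Delta/18$ with probability $\lesssim K^2/m$. This is at most $0.1$ for large $m_0$.

So with probability at least $0.12$, the event $\mathcal E$ holds and $|\vartheta_b-\theta^{(b)}|\ge m\Delta/18$. By (7), the risk is $\gtrsim\ell m\Delta\gtrsim p\Delta$, which is the claim. ∎

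In the Poisson experiment, the records of an active cell split into $\mathrm{Poi}(2n_0\Delta)$ controls and $\mathrm{Poi}(\Lambda x_j)$ *variable records*. Each variable record is treated with probability $n_1/n$. For the Gaussian release, we define the reservoir counts as $n_t$ minus the active counts, even if the result is negative.

**Lemma 7.** In the Poisson experiment, flipping one $y_j$ changes the law of the Gaussian release by at most $4^{-K}$ in total variation. For $v=0$, the same bound holds for the variable records of cell $j$, given the arm sizes and all other records.

*Proof.* Condition on the arm sizes and all other records. Each variable record moves one count from the reservoir to cell $j$ and, if treated, adds $\pm1$ to $S_{1j}$. It therefore shifts the table by a vector of norm at most $\sqrt3$. Let $F_\pm$ be the law of this vector when the treated outcome is $\pm1$, and let $F_0$ be the unit mass at the origin. Up to a fixed translation, the release at intensity $\lambda$ has the compound Poisson law
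$$
Q_{\lambda,\pm}=\sum_{k\ge0}\frac{\lambda^k}{k!}(F_\pm-F_0)^{*k}*\mathcal N(0,v^2I).
$$
The two laws to be compared differ by $\mathbb E[\chi_j(Q_{\Lambda x_j,+}-Q_{\Lambda x_j,-})]$. The terms with $k=0$ cancel. Those with $1\le k\le K$ vanish, since $\mathbb E[\chi_jx_j^k]=0$ by Lemma 5.

For $k>K$, write the Gaussian as a convolution of $k$ copies of $\mathcal N(0,v^2I/k)$, and pair each copy with one factor $F_\pm-F_0$. Shifting $\mathcal N(0,s^2I)$ by a vector of length $r$ changes it by at most $r/s$ in $L^1$. So each pair has norm at most $\min\{2,\sqrt{3k}/v\}$. Using $k!\ge(k/e)^k$ and $\Lambda\le(K+v\sqrt K)/50$, the $k$th term has norm at most
$$
\Big(\frac{e\Lambda}k\min\Big\{2,\frac{\sqrt{3k}}v\Big\}\Big)^k\le\Big(\frac{e(2+\sqrt3)}{50}\Big)^k\le4^{-k}.
$$
Summing over $k>K$ proves the first claim. For $v=0$, the shift of the table determines the variable records, which proves the second. ∎

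### B.6 Proof of Theorem 2 and Corollary 1

Take $\zeta\equiv1$. Under Prior I, flipping $\omega_b$ changes the law of the sample by at most $4n\eta\kappa^2/\ell$ in Kullback–Leibler divergence. By Pinsker's inequality, $\mathrm{TV}_b\le1/2$ if $\kappa\le\sqrt{\ell/(8n\eta)}$.

The two samples can also be coupled to differ in $n\eta\kappa/\ell$ outcomes on average. Each changed outcome moves the release by at most $1/v$ in total variation. So $\mathrm{TV}_b\le1/2$ also if $\kappa\le\ell\sigma/(2\eta)$. Hence the risk is
$$
\gtrsim\min\Big\{1,\ \sqrt{\frac\ell{n\eta}}+\frac{\ell\sigma}\eta\Big\}.
$$
If $m<m_0$, then $p\lesssim\ell$, and this is already $\gtrsim\min\{1,R\}$.

Otherwise use Prior II with $K=\lceil\log_4(10m)\rceil\lesssim L$. Flipping the active cells of a block one at a time, Lemma 7 gives $\mathrm{TV}_b\le m4^{-K}\le0.1$. Lemma 6 then supplies the last two terms of $R$.

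Finally, let $\sigma=0$. The Kullback–Leibler bound concerns the whole sample, and under Prior II the noiseless table determines the sample up to order. So the bound also holds for estimators that see the records. ∎

*Proof of Corollary 1.* Here $v$ has order $\sqrt{\log n}$. If $p\le n^{1/4}$, both terms of (6) are $o(n^{-1/2})$. If $p>n^{1/4}$, then $L\gtrsim\log n$, and both are $O(p/(nL))$. Apply Theorems 1 and 2 for the rate, and (6) for the comparison with the oracle. ∎

### B.7 Proof of Theorem 3: Reusable Mechanisms

**Part (a).** Now $v=0$ in (2), so $\beta=2$. Put $F=Sh(N)=\bar Y(1-\rho(N))$ and $A=3^K$.

*Privacy.* By Lemma 4(a), $|\rho(k)|\lesssim A/(k+1)$, so $|F|\lesssim A$. Adding a record to the other arm changes $G^\circ$ by at most $|F|$.

Adding a record to arm $t$ moves $\bar Y$ by at most $2/(N+1)$, and hence moves $F$ by $\lesssim A/(N+1)$. The multiplier $\min\{U,A(N+1)/\eta\}$ is at most $A(N+1)/\eta$ and moves by at most $A/\eta$. So $G^\circ$ changes by $\lesssim A^2/\eta$.

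Replacing a record affects at most two cells. The $\ell_1$ sensitivity is therefore $\lesssim9^K/\eta$, and the Laplace mechanism is $\varepsilon$-DP.

*Accuracy.* The statistic $G^\circ$ differs from $G=S+UF$ only if $U>A(N+1)/\eta$. This forces $\eta M>A$ and $N\le\pi M/2$. By the Chernoff bound, $\Pr(N\le\pi M/2\mid M)\le e^{-\eta M/8}$. Hence
$$
\mathbb E|G^\circ-G|\lesssim\frac A\eta\sup_{x\ge A}xe^{-x/8}\lesssim\frac1{\eta K}.
$$
Combine this with Proposition 1 at $v=0$, with (5), and with Lemma 1 for the Laplace noise. For $Q^*$ as in B.4,
$$
\mathbb E\,d(Q^*)\lesssim\sqrt{\frac\ell{n\eta}}+\frac1{n\eta}\Big(\frac pK+\frac{9^K\sqrt{p\ell}}\varepsilon\Big),
$$
where we used $K5^K\lesssim9^K/\varepsilon$. For $K=\lceil L_\varepsilon/8\rceil$ we have $K9^K\lesssim e^{3K}\lesssim1+\varepsilon\sqrt{p/\ell}$. So the right side is $\lesssim R_\varepsilon$. The rest of B.4 is unchanged.

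**Part (b).** Theorem 2 with $\sigma=0$ gives the first term of $R_\varepsilon$. It also gives the second term when $m<m_0$. For the remaining bounds, draw $\zeta$ uniformly. The estimator sees $\zeta$ and the mechanism's output $O$, but the mechanism does not see $\zeta$. The vector $y$ is now uniform, and $(y,O)$ is independent of $\omega$.

*Reduction to one cell.* We add up information over independent coordinates, as in McGregor et al. (2010). For laws with densities $f,f'$, let $H^2=\int(\sqrt f-\sqrt{f'})^2$ and $D=\int(f-f')^2/(f+f')$, so that $H^2\le D\le2H^2$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence shows that a draw from one of the two laws, chosen by a fair bit, has mutual information at most $D/2\le H^2$ with that bit.

Let $\mathfrak h$ be the largest $H^2$ between the laws of $O$ at two values of $y$ that differ in one coordinate. Since the $y_j$ are independent,
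$$
I_b:=I(y_{B_b};O\mid y_{B_b^c})\le\sum_{j\in B_b}I(y_j;O\mid y_{-j}).
$$
This is at most $m'\mathfrak h$ under Prior I, and at most $m\mathfrak h$ in the Poisson experiment of Prior II.

By Pinsker's inequality, the laws of $(O,y_{B_b^c},y_{B_b})$ and $(O,y_{B_b^c},-y_{B_b})$ are each within $\sqrt{I_b/2}$ of the law in which the last component is independent and uniform. Since $\zeta_{B_b}=\omega_by_{B_b}$, it follows that $\mathrm{TV}_b\le\sqrt{2I_b}$.

To bound $\mathfrak h$, suppose two laws satisfy $P(E)\le e^aP'(E)+b$ and $P'(E)\le e^aP(E)+b$ for all events $E$, with $a\le1$. Put $r=(f-e^af')_++(f'-e^af)_+$. Then $|f-f'|\le(e^a-1)(f+f')+r$, with $r\le f+f'$ and $\int r\le2b$. Hence
$$
H^2\le D\lesssim a^2+b. \tag{9}
$$

*The term $\sqrt{p\ell}/(n\eta\varepsilon)$.* Under Prior I, flipping $y_j$ changes the law of each record by $\alpha=\eta\kappa/(\ell m')$ in total variation. We change the records one at a time, obtaining a bound of the type in Karwa and Vadhan (2018).

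For an event $E$, let $\psi(W)$ be the probability that $O\in E$ when the current record equals $W$. Privacy gives $\sup\psi-\inf\psi\le2\varepsilon\inf\psi+\delta$. So one step raises $\Pr(O\in E)$ from $x$ to at most $(1+2\alpha\varepsilon)x+\alpha\delta$. After $n$ steps, the hypothesis of (9) holds with $a=2n\alpha\varepsilon$ and $b=e^an\alpha\delta$, provided $a\le1$.

Take $\kappa=\min\{1/2,\ c\,\ell\sqrt{m'}/(n\eta\varepsilon)\}$ with $c\le1/2$. Then $n\alpha\le c/(\varepsilon\sqrt{m'})$. Since $\delta\le\varepsilon/\sqrt{m'}$, (9) gives $m'\mathfrak h\lesssim c^2+c$. For a small universal $c$ we get $\mathrm{TV}_b\le1/2$. The risk is then at least $\kappa/16\gtrsim\min\{1,\sqrt{p\ell}/(n\eta\varepsilon)\}$.

*The term $p/(n\eta L_\varepsilon)$.* Use Prior II with $v=0$, so that $\Lambda\le K$. Form a dataset from the Poisson counts as follows. In each arm, list the records by cell, keep the first $n_t$, and pad with reservoir records. Then shuffle all $n$ records uniformly. When the counts fit, this is the rule of the true experiment. Inserting or deleting one Poisson record replaces at most one record of the unordered dataset.

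By Lemma 7, the variable records of cell $j$ under $y_j=\pm1$ can be coupled to agree except with probability at most $4^{-K}$. Their numbers are Poisson mixtures with intensity at most $K$, so their fourth moments are $\lesssim K^4$. By Cauchy–Schwarz, the shuffled datasets can be coupled to have Hamming distance $k$ with $\mathbb Ek^2\lesssim K^22^{-K}$.

By (9) and the triangle inequality for $H$, datasets at distance $k$ give outputs with $H^2\lesssim k^2(\varepsilon^2+\delta)$. Joint convexity of $H^2$ and $\delta\le\varepsilon/\sqrt m$ now give
$$
m\mathfrak h\lesssim m(\varepsilon^2+\delta)K^22^{-K}\lesssim(1+m\varepsilon^2)K^22^{-K}.
$$
Choose $K=\lceil C_1\log(e+m\varepsilon^2)\rceil$ with a large universal $C_1$, so that $\mathrm{TV}_b\le0.1$. Then $K\lesssim L_\varepsilon$ and $K\lesssim\log(em)$. For $m\ge m_0$, Lemma 6 shows that the risk is $\gtrsim\min\{1,p/(n\eta L_\varepsilon)\}$.

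The largest of the three lower bounds is $\gtrsim\min\{1,R_\varepsilon\}$. ∎
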